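\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\tilde O}
\newcommand{\Ul}{\underline{U}}
\newcommand{\Uh}{\overline{U}}

\begin{document}

\title{A logarithmic finite-length correction to the decoding speed\\ of a spatially coupled LDPC ensemble}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Scaling laws for spatially coupled LDPC codes under belief propagation describe the normalized number of variable nodes resolved per iteration by its density evolution value plus noise of variance $O(1/N)$, where $N$ is the lifting factor. We show that this description cannot hold for all protograph chains. Our example is the $(4,2,2)$ spatially coupled MacKay--Neal ensemble, which has punctured nodes, on the binary erasure channel with $1-1/\sqrt2<\epsilon\le0.35$, well below its threshold. Averaged over $\ell$ iterations, $\log^4N\le\ell\le N$, the decoding wave of a long chain is slower than density evolution predicts by $(c^*+o(1))/\log^2N$ positions per iteration, with an explicit constant $c^*$. Moreover, for every $\gamma>0$ and large $N$, the variance is at least $N^{-\gamma}$ in one of the first $O(\log N)$ iterations.
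\end{abstract}
\begin{IEEEkeywords}
finite-length performance, spatially coupled LDPC codes, decoding wave, density evolution
\end{IEEEkeywords}

\section{Introduction}

Spatially coupled low-density parity-check (LDPC) codes approach the capacity of the binary erasure channel under belief propagation (BP) \cite{KRU}. They are decoded by two waves that start at the ends of the chain. Density evolution (DE) describes these waves for an infinite lifting factor $N$, and their speed in that limit is studied in \cite{Aref,EM}.

For finite $N$, performance is predicted by scaling laws \cite{AMRU,OU}. Stinner, Barletta and Olmos \cite{SBO} showed that BP resolves the same variable nodes (VNs) in each iteration as parallel peeling decoding (PPD). They based a scaling law on $L\Delta\epsilon$, the normalized number of VNs resolved per iteration. Its mean is taken from DE, and simulations of regular ensembles indicate a variance of order $1/N$. Sokolovskii, Graell i Amat and Br\"annstr\"om \cite{SGB} use the DE speed and Gaussian fluctuations to treat decoders with an iteration limit. These laws are heuristic. It is natural to ask whether their assumptions on the mean and the variance can be proved for all protograph chains, including those with punctured VNs, which the DE in \cite[App.~C]{SBO} allows.

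We answer this in the negative and find the exact size of the error for one ensemble. For the $(4,2,2)$ MacKay--Neal chain of \cite{KS} and $1-1/\sqrt2<\epsilon\le0.35$, the average speed of the wave over $\log^4N$ to $N$ iterations falls short of the DE speed by $(c^*+o(1))/\log^2N$. As a consequence, an iteration budget that suffices according to DE can give a block error probability tending to one. We also show that no bound $O(N^{-\gamma})$ on the variance of $L\Delta\epsilon$ holds uniformly over the iterations. We make no claim about unpunctured ensembles or about $\epsilon$ close to the threshold.

The cause is that this wave invades an unstable state. Its speed is then set by its leading edge, where DE relies on fractions of resolved nodes that are smaller than $1/N$. Brunet and Derrida \cite{BD} predicted a $1/\log^2N$ correction for fronts of this kind. It has been proved for the noisy Fisher--KPP equation \cite{MMQ} and for branching random walks with selection \cite{BG}. We take the form of the constant and the sine-shaped test profiles from \cite{BD}, and the idea of an absorbing line ahead of the front from \cite{MMQ}. Those theorems do not cover a decoder, for two reasons. The noise comes from a fixed graph, and DE is not bounded by its linearization, because resolved transmitted bits feed back into the wave. We handle the first point with an exact martingale form of DE and the second with a mean value inequality. We know of no earlier correction of this type for a code.

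Section~\ref{sec:code} defines the ensemble, and Section~\ref{sec:results} states the results. Section~\ref{sec:graph} relates the finite graph to DE. The speed is computed in Section~\ref{sec:speed} and the variance is bounded in Section~\ref{sec:var}. Three lemmas are proved in the appendices.

\section{Code Construction and Decoder}\label{sec:code}

\subsection{The $(4,2,2)$ Ensemble}

The protograph has check node (CN) types $0,\dots,2L+1$. Position $u\in\{1,\dots,L\}$ holds a punctured VN type that is joined to the CN types $2u-2,\dots,2u+1$. Any two consecutive CN types are joined by a transmitted VN type of degree two. We assign the transmitted types $(2u-2,2u-1)$ and $(2u-1,2u)$ to position $u$, which leaves one over at the right end. The left termination is the same as making all VNs at positions $u\le0$ known.

Each edge type is lifted by an independent uniform $N\times N$ permutation, so a position has $M=3N$ VNs. The design rate tends to $1/2$, and the BP threshold computed in \cite{KS} is about $0.4999$. Throughout, the erasure probability is fixed with
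\begin{equation}\label{eq:range}
1-1/\sqrt2<\epsilon\le0.35,\qquad\text{that is,}\qquad 0.4225\le p:=(1-\epsilon)^2<1/2 .
\end{equation}
On average a fraction $\kappa=(1+2\epsilon)/3$ of the VNs is initially erased.

\subsection{Decoder and Density Evolution}

In each iteration, PPD resolves every VN that is the only unresolved neighbor of some CN. Flooding BP resolves the same VNs in each iteration \cite{SBO}. Let $L\Delta\epsilon(\ell)$ be the number of VNs resolved in iteration $\ell\ge1$, divided by $M$. Put $R(\ell)=\sum_{i\le\ell}L\Delta\epsilon(i)$, and let $R_{\rm DE}(\ell)$ be the value that DE gives for it.

For an edge type $e$ between a VN type $V$ and a CN type $j$, DE reads
\[
y_e(\ell)=1-\prod_{e'\ni j,\,e'\ne e}\bigl(1-x_{e'}(\ell-1)\bigr),\qquad x_e(\ell)=\epsilon_V\prod_{e'\ni V,\,e'\ne e}y_{e'}(\ell),\qquad x_e(0)=\epsilon_V .
\]
Here $\epsilon_V=1$ for punctured types and $\epsilon_V=\epsilon$ otherwise. We call $a_e=1-x_e$ the \emph{level} of $e$ and write DE as $\mathbf a(\ell)=F(\mathbf a(\ell-1))$.

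\subsection{Linearization}

A \emph{point} $\xi=(e,\ell)$ consists of an edge type $e$ at a punctured VN type and an iteration $\ell$. We write $u$ for its position. The point is \emph{rightward} if $e$ ends in CN type $2u$ or $2u+1$, and \emph{leftward} otherwise. Each of the three other CN types at this VN type has a second punctured neighbor. The three edge types coming from these neighbors, taken at iteration $\ell-1$, are the \emph{inputs} of $\xi$. Ahead of the wave the linearization of DE is
\[
Aa(\xi)=p\sum_{\xi'\text{ input of }\xi}a(\xi').
\]
Put
\[
\Lambda(\vartheta)=\log p+\log\bigl(2\cosh\vartheta+\sqrt{4\cosh^2\vartheta-3}\bigr),\qquad
\psi(\vartheta)=\bigl(1-e^{-2\vartheta}+\sqrt{1-e^{-2\vartheta}+e^{-4\vartheta}}\bigr)^{-1}.
\]
Let $\phi_\xi(\vartheta)$ be $1$ at rightward points and $\psi(\vartheta)$ at leftward points. Then $\phi_\xi(\vartheta)e^{-\vartheta u+\Lambda(\vartheta)\ell}$ solves $a=Aa$, since
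$e^{\Lambda}=p(2e^{\vartheta}+\psi e^{-\vartheta})$ and $\psi e^{\Lambda}=p(e^{\vartheta}+2\psi e^{-\vartheta})$.

We have $\Lambda'=2\sinh\vartheta/(1+4\sinh^2\vartheta)^{1/2}$ and $\Lambda''>0$. So $\Lambda-\vartheta\Lambda'$ decreases for $\vartheta>0$. By \eqref{eq:range} it is positive at $\log2$ and tends to $\log2p<0$. Let $\theta>\log2$ be its zero, write $\phi_\xi=\phi_\xi(\theta)$, and define
\[
v^*=\Lambda'(\theta)=\frac{\Lambda(\theta)}{\theta}\in(0.83,1),\qquad c^*=\frac{\pi^2\theta\Lambda''(\theta)}{2}.
\]
For $\epsilon=1/3$, both $v^*$ and $c^*$ are about $0.92$. Logarithms are natural.

\section{The Moments of $\Delta\epsilon$ at Finite Length}\label{sec:results}

For a fixed number of iterations, DE becomes exact as $N\to\infty$ \cite{RU}. The following results concern longer times. All of them assume \eqref{eq:range}, and probabilities are over the lifting and the channel.

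\begin{theorem}[Mean]\label{thm:mean}
Let $\log^4N\le\ell\le N$ and $L\ge2\ell+4$. Then
\[
\frac{R_{\rm DE}(\ell)}{\ell}=2\kappa v^*+O(\ell^{-2/3}),\qquad
\E\left|\frac{R(\ell)}{\ell}-2\kappa\Bigl(v^*-\frac{c^*}{\log^2N}\Bigr)\right|=O\Bigl(\frac{(\log\log N)^{20}}{\log^3N}\Bigr).
\]
In particular, DE overestimates the time average of $\E[L\Delta\epsilon]$ by $(2\kappa c^*+o(1))/\log^2N$.
\end{theorem}

\begin{corollary}[Iteration limit]\label{cor:limit}
Fix $0<x<c^*/v^*$, let $\log^5N\le L\le N$, and stop BP after $\lceil\frac{L}{2v^*}(1+x/\log^2N)\rceil$ iterations. DE predicts that a fraction $O(L^{-4/3})$ of the VNs is still erased. With probability tending to one, the actual fraction is $(\kappa(c^*/v^*-x)+o(1))/\log^2N$. Hence the block error probability tends to one.
\end{corollary}

\begin{theorem}[Variance]\label{thm:var}
For every $\gamma>0$ there is a $C$ such that, for all large $N$ and all $L\ge C\log N$,
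\[
\max_{\ell\le C\log N}\operatorname{Var}\bigl[L\Delta\epsilon(\ell)\bigr]\ge N^{-\gamma}.
\]
\end{theorem}

In outline, the levels ahead of the wave decay like $e^{-\theta u}$, so they reach $1/N$ after $(\log N)/\theta$ positions. A solution of $a=Aa$ that is confined to a strip of this width travels at speed $v^*-c^*/\log^2N$. We compare the decoder with such solutions from both sides. The variance comes from the rare event that a few resolved nodes run ahead and start a second wave.

\section{Graph Evolution During PPD}\label{sec:graph}

From now on $N$ is large and
\[
h=(\log\log N)^2,\qquad \eta=e^{-h},\qquad \delta=\log^{-4}N .
\]
The notation $\tO$ hides fixed powers of $\log N$. Every fixed positive power of $\eta$ is smaller than all powers of $1/\log N$. An event holds \emph{with overwhelming probability} if it fails with probability $O(N^{-C})$ for every $C$. Constants $c,C$ may depend on $\epsilon$.

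The decoder \emph{reaches} position $u$ when it resolves a punctured VN there. No other VN at position $u$ can be resolved earlier, and the decoder advances by at most one position per iteration. We therefore study the left wave alone, for $\ell\le N$, in a chain that continues to the right without end.

\subsection{A Slow and a Fast Decoder}

As in \cite{Luby}, we expose the graph while decoding. Each edge type $e$ has $N$ VN sockets and $N$ CN sockets, at first unmatched and unmarked. A VN socket is \emph{ready} if its VN was received or another socket of that VN is marked. A CN socket is ready if all other sockets of its CN are marked.

A \emph{step from the VN side} takes a ready unmatched VN socket of type $e$ and matches it to a uniform choice among the $n$ unmatched CN sockets of type $e$. It marks the chosen socket and multiplies $x_e$ by $1-1/n$. A step from the CN side is symmetric and updates $y_e$. Both quantities start at $1$, so always $n=Nx_ey_e$. They are product-limit estimates in the sense of \cite{KM}, and we again call $a_e=1-x_e$ the level.

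Iteration $0$ makes all possible steps from the VN side. Each later iteration makes all possible steps from the CN side and then all from the VN side. An estimate that is already at most $\delta$ admits no further steps. We use two variants.
\begin{itemize}
\item The \emph{slow decoder} may also obey a \emph{cap}, which is a function on points. Steps from the VN side are suspended while the level is at or above the cap.
\item The \emph{fast decoder} reveals a whole VN type at the end of a half-iteration if $x_e\le\delta$ or $y_e\le\delta$ on one of its edge types. The sockets leading to this type are removed from the CNs, and its levels are set to $1$.
\end{itemize}
Levels never decrease, and a positive level is at least $1/N$.

\subsection{Finite-Length Density Evolution}

Let $\|a\|_\xi$ be the sum of the twelve levels of punctured types at positions $u-1,u,u+1$ in iteration $\ell-1$.

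We also need a majorant of DE that involves punctured types only. Let $\Pi_j$ be the product of the two levels entering CN type $j$ from punctured types in iteration $\ell-2$, with all levels zero for $\ell<0$. For $j=2u-2,\dots,2u+1$, let $a_j$ be the level entering $j$ from position $u\pm1$ in iteration $\ell-1$. Put
\[
q_j=a_j(1-\epsilon+\epsilon\Pi_{j-1})(1-\epsilon+\epsilon\Pi_{j+1}),\qquad Ga(\xi)=1-\prod_{j\notin e}(1-q_j),
\]
where the product runs over the three CN types in which $e$ does not end. If one of the four $q_j$ or of the six $\Pi_j$ exceeds $0.9$, we set $Ga(\xi)=1$ instead. The map $G$ is monotone, and DE satisfies $a\le Ga$.

\begin{lemma}[Finite-length DE]\label{lem:fl}
There is an event of overwhelming probability, determined by iteration $0$, on which the following hold. Points have $u\ge2$ and $\ell\ge1$.
\begin{enumerate}
\item[(a)] In the slow decoder, the fraction of VNs of a type that PPD has left unresolved is at most $1-a_e$, for each $e$ at that type. In the fast decoder, $a(\xi)$ and the fraction of VNs at position $u$ that PPD has resolved in iterations $1,\dots,\ell$ are $\tO(\|a\|_\xi)$.
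\item[(b)] With overwhelming probability, the fast decoder satisfies $a(\xi)\le Ga(\xi)+N^{-1/3}$. On every edge type not stopped by a cap, the slow decoder satisfies
\[
a_e(\ell)\ge(1-\delta)^2F_e(\mathbf a(\ell-1))-N^{-1/3},\qquad a_e(0)\ge1-\epsilon_V-N^{-1/3}.
\]
\item[(c)] If $\|a\|_\xi\le\eta$ and $a(\xi)$ is not stopped by a cap, both decoders satisfy
\[
|a(\xi)-Aa(\xi)-\zeta(\xi)|\le\eta^{1/2}\|a\|_\xi .
\]
Given iteration $0$, $\zeta(e,\ell)$ is a mean-zero martingale in $\ell$, for a filtration to which the levels of the fast decoder are adapted. For $K\le N$ slow decoders on independent codes and channels, the averages over the copies satisfy $|\bar\zeta(\xi)|=\tO\bigl(\sqrt{\|\bar a\|_\xi/(KN)}\bigr)$ with overwhelming probability.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:fl}. The next two lemmas describe the nonlinear part of the wave and are proved in Appendix~\ref{app:de}. With $\psi=\psi(\theta)$, put $\Phi_\xi(s)=\min(1,s)$ at rightward points and $\Phi_\xi(s)=\min(1,\psi s+(1-\psi)s^3)$ at leftward points. Thus $\min(1,\phi_\xi s)\le\Phi_\xi(s)\le s$.

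\begin{lemma}[Envelope]\label{lem:env}
There is a $\nu>0$ with the following property. Let $s$ be a positive function on points with $s(\xi)\le1$ and $A(\phi s)(\xi)\le\phi_\xi s(\xi)$. Suppose that at every point $\xi'$ used in $G$ at $\xi$, the ratio $s(\xi')/s(\xi)$ is within a factor $1\pm\nu$ of $e^{-\theta(u'-u)+\theta v^*(\ell'-\ell)}$. Then $G\Phi(s)(\xi)\le\Phi_\xi(s(\xi))-\nu s(\xi)^2$.
\end{lemma}

\begin{lemma}[Completion]\label{lem:fin}
There is a $C_0$ such that the following holds on the event in Lemma~\ref{lem:fl}(b). Suppose that all levels of punctured types within distance $C_0h$ of position $u$ are at least $\eta^4$ in the slow decoder, and that the caps are then lifted. After $\lfloor C_0h\rfloor$ more iterations, the fraction of unresolved VNs at position $u$ is $O(\delta)$.
\end{lemma}

\section{The Speed of the Decoding Wave}\label{sec:speed}

\subsection{Linear Waves}

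\begin{lemma}[Sine waves]\label{lem:sine}
For small $k>0$ and $\beta=\pm k^3$ there are
\[
t=\theta+O(k^2),\qquad v=v^*-\frac{\Lambda''(\theta)k^2}{2\theta}+O(k^3)
\]
such that, for each real $z_0$ and with $z=u-v\ell$, the equation $AU=e^{\beta}U$ has a solution
\[
U(\xi)=(1+O(k))\,\phi_\xi e^{-tz}\sin\bigl(k(z+z_0)+\chi_\xi\bigr).
\]
Here $\chi_\xi=0$ at rightward points and $0\le\chi_\xi=O(k)$ at leftward points.
\end{lemma}
\begin{proof}
For $\vartheta=t+ik$, the function $\phi_\xi(\vartheta)e^{-\vartheta z-ikz_0}$ is an eigenfunction of $A$ with eigenvalue $e^{\Lambda(\vartheta)-\vartheta v}$. The exponent is real if $v=\operatorname{Im}\Lambda(\vartheta)/k$, and it then equals $\Lambda(t)-t\Lambda'(t)+O(k^2)$. By the intermediate value theorem it equals $\beta$ for some $t=\theta+O(k^2)$. Then $tv=\Lambda(t)-k^2\Lambda''(t)/2+O(k^3)$, and $\Lambda(t)/t=v^*+O(k^4)$. Let $U$ be minus the imaginary part of the eigenfunction. The sign of $\chi_\xi$ follows from $\psi'(\theta)<0$.
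\end{proof}

The kernel $P(\xi,\xi')=A(\xi,\xi')(\phi_{\xi'}/\phi_\xi)e^{\theta(u-u'-v^*)}$ is stochastic and moves backwards in time. Under $P$, the four edge types of a position form a primitive Markov chain. The position moves by $\pm1$, with asymptotic mean $-v^*$ and variance $\Lambda''(\theta)$ per step. For points that are $n$ iterations apart put $D=u-u'-v^*n$. The local limit theorem for finite Markov chains \cite{Kol} gives
\begin{equation}\label{eq:llt}
P^n(\xi,\xi')\le Cn^{-1/2},\qquad P^n(\xi,\xi')\ge cn^{-1/2}\ \text{ if } |D|\le2\sqrt n,\ u-u'\equiv n \ (\mathrm{mod}\ 2),\ n\text{ is large}.
\end{equation}

\subsection{Lower Bound}

\begin{lemma}[Subsolutions]\label{lem:sub}
Let $0\le\Ul=O(\eta^2)$ vanish for $\ell=0$, $u\ge1$, and let $\Uh$ be its running maximum in $\ell$. Suppose that
\begin{equation}\label{eq:slack}
A\Ul-\Ul\ge\eta^{1/3}\Bigl(\|\Uh\|+\frac1{\eta KN}\Bigr)\qquad\text{wherever }u\ge2\text{ and }\Ul>0 .
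\end{equation}
Run $K\le N$ slow decoders on independent codes and channels, and impose the cap $\Uh$ on their average level $\bar a$. If this keeps $\|a\|\le\eta$ in every copy, as it does for $K=1$, then $\bar a\ge\Ul$ with overwhelming probability.
\end{lemma}
\begin{proof}
We use induction on $\ell$. If the cap is reached at $\xi$, there is nothing to prove. It is always reached at $u=1$, by Lemma~\ref{lem:fl}(b), because the levels at position $0$ are $1$. Otherwise Lemma~\ref{lem:fl}(c) applies to every copy, and the arithmetic-geometric mean inequality gives
\[
\bar a(\xi)\ge A\Ul(\xi)-2\eta^{1/2}\|\bar a\|_\xi-\tO\bigl(\eta^{-1/2}/(KN)\bigr).
\]
One step changes a level by $\tO(1/N)$, so $\|\bar a\|\le\|\Uh\|+\tO(1/(KN))$. Now use \eqref{eq:slack}.
\end{proof}

\begin{proposition}[Lower bound]\label{prop:low}
Let $k\ge\pi\theta/(\log N-3h)$ be small, and let $v$ be the speed in Lemma~\ref{lem:sine} for $\beta=k^3$. With overwhelming probability, after $\ell$ iterations the fraction of unresolved VNs is $O(\delta)$ at every position $u\le v\ell-\pi/k-O(h)$.
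\end{proposition}
\begin{proof}
Take $z_0=\pi/k$ and write $z'=z+z_0$. Let $\Ul=\eta^2e^{-tz_0}U$ where $0<kz'+\chi_\xi<\pi$, and $\Ul=0$ elsewhere. At $\ell=0$ its support lies in $u<0$.

Let $\xi$ be in the support. At its inputs, $\Ul$ is the positive part of $\eta^2e^{-tz_0}U$, so $A\Ul\ge e^\beta\Ul$. The point has a rightward and a leftward input, whose phases differ by at least $2k$ and at most $O(k)$. At one of them the sine therefore has modulus at least $k/2$. Since $AU(\xi)>0$, we have $AU_+\ge\frac12A|U|$ at $\xi$, and hence $A\Ul\ge ck\eta^2e^{-tz'}$. It follows that
\[
A\Ul-\Ul\ge ck^4\eta^2e^{-tz'}.
\]
Moreover $\|\Uh\|\le C\eta^2e^{-tz'}$, and $z'\le\pi/k$ gives $e^{-tz'}\ge c\eta^{-3}/N$. So \eqref{eq:slack} holds with $K=1$.

When $z'\in[1,2]$ we have $\Ul\ge\eta^3$. Hence all levels at a position are at least $\eta^3$ once the support has passed it. Lift the caps at iteration $\ell-\lfloor C_0h\rfloor$ and apply Lemma~\ref{lem:fin}.
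\end{proof}

\subsection{Upper Bound}

Put $b=h^{10}$ and $W=(\log N+h)/\theta$. In this subsection $v$ and $U$ are given by Lemma~\ref{lem:sine} with $k=\pi/(W+2b)$ and $\beta=-k^3$, and $z=u-v\ell$.

\begin{proposition}[Upper bound]\label{prop:up}
Let $T=O(\log^4N)$. With probability $1-O(\eta^{1/3})$, the fast decoder satisfies $a(\xi)\le e^{h-\theta z}$ at all points with $\ell\le T$.
\end{proposition}
\begin{proof}
Let $\sigma$ be the first iteration in which the inequality fails. Let $\hat a(e,\ell)$ be the level of $e$ in iteration $\min(\ell,\sigma-1)$, and put $\alpha=\hat ae^{\theta z}/\phi$. Then $\hat a\le e^{h-\theta z}$. Since positive levels are at least $1/N$, we have $\alpha=0$ for $z>W$.

Levels increase with time and $G$ is monotone. So on the event in Lemma~\ref{lem:fl}(b),
\begin{equation}\label{eq:hat}
\hat a\le G\hat a+N^{-1/3}\qquad\text{for }z>2 .
\end{equation}
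The first two steps are deterministic consequences of \eqref{eq:hat}. Fix a point $\xi$ with $0\le z\le3h/\theta$, and put $n=\lceil2b^2h/\Lambda''(\theta)\rceil$ and $\ell_0=\ell-n$.

\emph{Step 1: the nonlinear zone absorbs.} Let $\alpha_b$ be the maximum of $\alpha$ over the points with $b<z'\le b+4$ and $\ell_0\le\ell'\le\ell$. We claim that
\begin{equation}\label{eq:step1}
\alpha(\xi)\le Ch\,(1+\alpha_b/b).
\end{equation}
We work on the domain $0\le z'\le b+4$, $\ell_0\le\ell'\le\ell$. Let $S_1=Ue^{\theta z'}/(k\phi)$, with $z_0$ a large constant. Then $S_1=z'+z_0+O(1)$, where the error term does not depend on $z_0$. With $\vartheta=\theta+i/b$, define $S_2$ by
\[
\phi e^{-\theta z'}S_2=\operatorname{Re}\bigl[\phi(\vartheta)\,e^{-\vartheta z'+(\Lambda(\vartheta)-\vartheta v)(\ell'-\ell_0)}\bigr].
\]
The right side solves $a=Aa$. Since $\Lambda(\vartheta)-\vartheta v=-\Lambda''(\theta)/(2b^2)+O(b^{-3})$, we have
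\[
S_2=\bigl(\cos(z'/b)+o(1)\bigr)\exp\bigl(-\Lambda''(\theta)(\ell'-\ell_0)/(2b^2)\bigr).
\]
Put $s=e^{-\theta z'}\bigl((e^{2\theta}+\alpha_b/b)S_1+5e^hS_2\bigr)$. Then $\hat a\le\Phi(s)$ holds in the first two iterations of the domain, for $z'>b$, and wherever $s\ge1$, which includes $z'\le2$.

At every other point, $s$ satisfies the hypotheses of Lemma~\ref{lem:env} if $z_0$ is large enough, and $\nu s^2\ge\nu e^{-2\theta b}>N^{-1/3}$. So \eqref{eq:hat} and induction on $\ell'$ give $\hat a\le\Phi(s)\le s$ throughout. At $\xi$ we have $S_1=O(h)$ and $S_2\le2e^{-h}$, which proves \eqref{eq:step1}.

\emph{Step 2: from the maximum to an average.} For small arguments, $G$ differs from $A$ by terms of at least second order. For $b/2\le z'\le2b$, inequality \eqref{eq:hat} therefore gives
\[
\alpha\le\rho P\alpha+O(\eta),\qquad \rho=e^{\theta(v^*-v)}=1+O(\log^{-2}N).
\]
Let $m=\lceil b^{9/5}\rceil$. Iterate this inequality $i$ times, $m\le i<2m$, from a point where $\alpha_b$ is attained, and stop the chain $P$ if it leaves the strip $b/2\le z'\le2b$. By Azuma's inequality it leaves with probability $O(me^{-cb^2/m})=O(me^{-ch^2})$. As $\alpha\le2e^h$, those paths contribute $o(1)$.

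Now use the upper bound in \eqref{eq:llt} and average over $i$. Each point occurs for only one value of $i$, so
\[
\alpha_b\le1+Cm^{-3/2}\sum_{\xi'\in\mathcal B}\alpha(\xi').
\]
Here $\mathcal B$ is the deterministic set of $O(b^3h)$ points of the strip with $\ell_0-2m\le\ell'\le\ell$. Since $h^2b^{-7/10}=h^{-5}$, substitution in \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\alpha(\xi)\le Ch+\frac{Ch^{-5}}{|\mathcal B|}\sum_{\xi'\in\mathcal B}\alpha(\xi').
\end{equation}

\emph{Step 3: expectations.} Let $S=Ue^{\theta z}/\phi$ with $z_0=b$. Then $k\le S\le2$ for $0\le z\le W+2$, and $S$ varies by a bounded factor on $0\le z\le2b$. Let $\Gamma$ be the maximum of $\E\alpha/S$ over $0\le z\le W$ and $\ell\le T$.

If the maximum is attained at $z\le3h/\theta$, then \eqref{eq:step2} gives $\Gamma\le Ch/k+\Gamma/2$.

Suppose that it is attained at a point $\xi=(e,\ell)$ with $z>3h/\theta$. There $\|\hat a\|_\xi\le\eta$. Apply Lemma~\ref{lem:fl}(c) in iteration $\min(\ell,\sigma)$. The level in that iteration is at least $\hat a(\xi)$, and the levels in the iteration before it are $\hat a(\cdot,\ell-1)$. By optional stopping,
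\[
\E\hat a(\xi)\le A\E\hat a(\xi)+\eta^{1/2}\E\|\hat a\|_\xi+O(N^{-3}).
\]
Hence $\Gamma\le(e^{-k^3}+C\eta^{1/2}/k)\Gamma+O(1/(kN))$. In both cases $\Gamma=\tO(1)$.

Finally suppose that $\sigma\le T$. The inequality can fail only at a point with $z>h/\theta$. By Lemma~\ref{lem:fl}(a), some neighboring point in iteration $\sigma-1$ then has $\alpha\ge e^{h/2}$, and it lies in $0\le z\le W$. Markov's inequality and a union bound over $O(TW)$ points bound the probability of this by $\tO(e^{-h/2})$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:mean} and Corollary~\ref{cor:limit}}

Put $v_N=v^*-c^*/\log^2N$. With overwhelming probability, every position has $(\kappa+O(N^{-1/3}))M$ erased VNs. Proposition~\ref{prop:low} with $k=\pi\theta/(\log N-3h)$ shows that, for $\ell\ge\log^4N$, the wave has decoded all but a fraction $O(\delta)$ of the VNs up to position $v_N\ell-O(\ell h/\log^3N)$.

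For the converse, the speed in Proposition~\ref{prop:up} is $v=v_N+O(b/\log^3N)$. Put $n=\lceil\ell/\log^4N\rceil$, $T=\lceil\ell/n\rceil$ and $H=\lceil vT+W\rceil+2$. Call the integer $i\ge0$ \emph{bad} if a decoder that is given all VNs at positions up to $iH$ reaches position $(i+1)H$ within $T$ iterations. That decoder faces a copy of the original problem. So $i$ is bad with probability $O(\eta^{1/3})$, by Proposition~\ref{prop:up} and Lemma~\ref{lem:fl}(a).

If $i$ is not bad, monotonicity shows that PPD needs more than $T$ iterations to advance from $iH$ to $(i+1)H$. After $\ell\le nT$ iterations it has therefore not reached position $(n+B)H$, where $B$ counts the bad $i<\ell/H$. We have $nH=v\ell+O(\ell/\log^3N)$ and $H\,\E B=O(\ell\eta^{1/3})$. Thus the position reached exceeds $v_N\ell$ by $O(\ell b/\log^3N)$ in expectation. For $L\ge2\ell+4$ the two waves do not interact, and the estimate for $R(\ell)$ follows.

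For DE, Lemma~\ref{lem:env} with $s=e^{-\theta(u-v^*\ell-2)}$ gives $a\le s$ by induction. Hence $R_{\rm DE}(\ell)\le2\kappa v^*\ell+O(1)$. In the other direction, DE with or without caps satisfies the inequalities for the slow decoder in Lemma~\ref{lem:fl}, with $\zeta=0$ and for every value of $N$. So Proposition~\ref{prop:low} holds for DE with $\log N$ replaced by $\ell^{1/3}$ and $k$ of order $\ell^{-1/3}$. DE therefore leaves a fraction $O(\ell^{-4/3})$ erased at all positions up to $v^*\ell-O(\ell^{1/3})$. This completes the proof of Theorem~\ref{thm:mean}.

In Corollary~\ref{cor:limit}, the lower bounds for each wave remain valid by monotonicity. For DE they cover the whole chain, because $L/\log^2N\gg L^{1/3}$. For the finite code, each wave on its own covers $v_N\ell+o(L/\log^2N)$ positions with probability tending to one. This leaves a gap of $(c^*/v^*-x+o(1))L/\log^2N$ positions, so the waves have not interacted. \hfill$\square$

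\section{The Variance of $\Delta\epsilon$}\label{sec:var}

We now prove Theorem~\ref{thm:var}. Fix $\gamma<1/4$ and put $K=\lceil N^\gamma\rceil$. Constants may now depend on $\gamma$. Since $\gamma$ is arbitrary, it is enough to find a variance of at least $c/K$.

\paragraph{A path that outruns the wave}
Fix a large integer $n$. A \emph{block} leads from a point $\xi'$ to its translate $\xi$ by $n$ iterations and $v^*n+D$ positions, with the parity required in \eqref{eq:llt}. Choose a fast block with $\sqrt n\le D\le2\sqrt n$ and a slow block with $\sqrt n\le-D\le2\sqrt n$. By \eqref{eq:llt}, the gain $g=\frac12A^n(\xi,\xi')$ of either block satisfies
\[
\log g=-\theta D\bigl(1+O(n^{-1/2}\log n)\bigr).
\]
Start at a point $\xi_0$ with $u=\ell=0$ and set $c_0=\eta^2$. Append blocks to obtain points $\xi_i$ and numbers $c_{i+1}=gc_i$. Use fast blocks until $c_i\le1/(\eta KN)$, and then slow blocks until $c_i\ge\eta^2/K$.

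Up to bounded factors, the first phase divides $c_i$ by $\eta^3KN$ and the second multiplies it by $\eta^3N$. If $n$ is large enough, the last point $\xi_*$ therefore satisfies
\[
\ell(\xi_*)=O(\log N),\qquad u(\xi_*)-v^*\ell(\xi_*)\ge d:=\frac{\gamma\log N}{2\theta}.
\]
In iteration $in+j$, $0\le j<n$, put $\Ul=c_i2^{-j/n}A^j(\cdot,\xi_i)$, and end the construction at $\xi_*$. Then $A\Ul=2^{1/n}\Ul$ on the support for $\ell\ge1$. Each position meets a bounded number of consecutive blocks. So $\Ul$ and $\|\Uh\|$ are both of order $c_i$ on the support within block $i$, and \eqref{eq:slack} holds. It also holds with $K$ replaced by $1$ as long as $c_i\ge cN^{-1/2}$.

\paragraph{One of $K$ codes follows the path}
Run $K$ slow decoders. Until $c_i$ first drops below $N^{-1/2}$, impose the cap $\Uh$ on each copy. Afterwards impose it on the average. Every cap that rises in the second period is $O(\eta^2/K)$, so $\|a\|\le\eta$ in every copy at all times.

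The induction in Lemma~\ref{lem:sub} applies to each copy in the first period and continues for the average in the second. The only change is that levels from the first period may exceed their caps by $\tO(1/N)$, which is negligible for caps of order at least $N^{-1/2}$. So with overwhelming probability the levels at $\xi_*$ sum to at least $\eta^2$.

At the position where $c_i$ is smallest, the caps keep the sum over all copies at $O(1/(\eta N))$. Hence only $O(1/\eta)$ copies have a positive level there, and the other copies have level zero everywhere to its right. It follows that some copy has $a(\xi_*)\ge c\eta^3$.

\paragraph{A second wave}
Lift all caps. In the copy just found, Lemma~\ref{lem:fl}(b) gives
\[
a\ge(1-o(1))A\min(a,\eta)-N^{-1/3}.
\]
Slow blocks have gain greater than one. So the level stays above $c\eta^3$ at the ends of further slow blocks, which we follow for $d/4$ iterations. Within $O(1)$ more iterations, all levels of punctured types at the positions passed are at least $\eta^4$.

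By Lemma~\ref{lem:fin}, there is a deterministic interval of $cd$ positions that is decoded up to a fraction $O(\delta)$ by a deterministic iteration $\ell_*=\ell(\xi_*)+d/4+O(h)$. This interval lies beyond $v^*\ell_*+d/2$. PPD thus decodes it in one of $K$ identically distributed codes with overwhelming probability. In a single code it does so with probability at least $1/(2K)$.

\paragraph{Conclusion}
Let $L\ge2\ell_*+4$. By Proposition~\ref{prop:low} with $k=\log^{-1/3}N$, each of the two main waves has covered $v^*\ell_*-O(\log^{1/3}N)$ positions with overwhelming probability. Therefore
\[
\Pr\bigl[R(\ell_*)\ge2\kappa v^*\ell_*+c\log N\bigr]\ge\frac1{3K}.
\]
On the other hand, Proposition~\ref{prop:up} and Lemma~\ref{lem:fl}(a) give $R(\ell_*)\le2\kappa v^*\ell_*+O(h)$ with probability at least $1/2$. Hence $\operatorname{Var}[R(\ell_*)]\ge c\log^2N/K$. Since $R(\ell_*)$ is a sum of $O(\log N)$ terms $L\Delta\epsilon(\ell)$, one of them has variance at least $c/K$. \hfill$\square$

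\section{Summary and Conclusions}

For the $(4,2,2)$ MacKay--Neal chain in the range \eqref{eq:range}, DE predicts the time average of $L\Delta\epsilon$ with an error of exact order $1/\log^2N$. The variance of $L\Delta\epsilon$ is not uniformly bounded by any negative power of $N$. A theory of these two moments with errors polynomial in $1/N$ must therefore exclude some protographs or some channel parameters.

The upper limit $0.35$ comes from the estimates in Appendix~\ref{app:de} and is probably not sharp. Theorem~\ref{thm:var} concerns one iteration among the first $O(\log N)$. The heuristics of \cite{BDMM} suggest that at later times the wave diffuses with a constant of order $1/\log^3N$, which we have not proved.

\appendices
\section{Proof of Lemma~\ref{lem:fl}}\label{app:fl}

\paragraph{Comparison with PPD}
In the slow decoder, induction over the steps shows that every matched edge leads to a VN that was received or that PPD has resolved by that iteration. So at most $Nx_ey_e\le N(1-a_e)$ VNs of the type are unresolved.

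In the fast decoder, call a VN \emph{lit} if it was received, is revealed or has a marked socket. After each iteration, all edges at lit VNs of unrevealed types are matched. Consider a CN whose neighbors are all lit except one. Its socket towards that neighbor is unmarked, so its other sockets have never been ready. Those that remain are matched and must therefore be marked. Hence the socket towards the last neighbor is ready, and that neighbor is lit after the next iteration. By induction, every VN resolved by PPD is lit.

\paragraph{Martingales}
For a VN type $V$, let $Z_V$ count its erased VNs without a marked socket. For a set $J$ of at least two edge types at a CN type, let $Z_J$ count its CNs without a marked socket in $J$. Put
\[
m_V=\frac{Z_V}{N\epsilon_V\prod_{e\ni V}y_e},\qquad m_J=\frac{Z_J}{N\prod_{e\in J}x_e},
\]
and freeze such a quantity when a VN type on one of its edges is revealed. The sockets counted here are unmarked and have never been ready, so they are unmatched. A step towards their type hits each of them with probability $1/n$ and multiplies the denominator by $1-1/n$. Thus $m_V$ and $m_J$ are martingales.

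The estimates in the denominators stay above $\delta/2$, so a step changes a martingale by $\tO(1/N)$. At most $4N$ steps affect each martingale. By the Chernoff and Azuma inequalities, with overwhelming probability all of them are $1+\tO(N^{-1/2})$ at all times. The event in the lemma is that this holds at the end of iteration $0$.

Suppose that no ready unmatched socket of type $e$ is left on the side that has just moved. Count the $Nx_ey_e$ unmatched sockets on that side, using inclusion--exclusion for CNs. This gives, respectively,
\begin{equation}\label{eq:exact}
x_e=m_V\epsilon_V\prod_{e'\ni V,\,e'\ne e}y_{e'},\qquad
y_e=\sum_{J\ni e,\ |J|\ge2}(-1)^{|J|}m_J\prod_{e'\in J\setminus e}x_{e'} .
\end{equation}
If ready sockets are left, the same relations hold with $\ge$. When all martingales equal $1$, equations \eqref{eq:exact} are DE.

\paragraph{Part (b)}
In the slow decoder without a cap, each estimate either satisfies \eqref{eq:exact} or is at most $\delta$. So each half-iteration loses at most a factor $1-\delta$ in $1-y_e$ or $1-x_e$, apart from errors $\tO(N^{-1/2})$. The claim follows because $1-\epsilon_V\prod(1-q_i)$ is nonnegative and concave along rays from $q=0$.

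In the fast decoder, \eqref{eq:exact} bounds the level entering $j$ from the transmitted type $(j,j\pm1)$ by $1-\epsilon+\epsilon\Pi_{j\pm1}+\tO(N^{-1/2})$. This gives $a\le Ga+N^{-1/3}$ unless one of these transmitted types, or the punctured type at $u$, has been revealed. By \eqref{eq:exact}, the first case requires some $\Pi_j\ge1-O(\delta)$. Failing that, the second requires some $q_j\ge1-O(\delta^{1/3})$. In both cases $Ga=1$.

\paragraph{Counting steps}
A step from the VN side raises $a_e$ by $1/(Ny_e)$, which lies between $1/N$ and $2/(N\delta)$. So at most $Na_e$ CN sockets of type $e$ are marked. Every step from a CN needs the CN's other punctured sockets to be marked or removed. After iteration $0$, every step from a VN needs an earlier step towards that VN.

Suppose that $\|a\|_\xi\le\delta^2$. It follows that only $O(N\|a\|_\xi)$ steps are made, between iteration $0$ and the end of the CN half of iteration $\ell$, on the edge types at the CN types $2u-2,\dots,2u+1$ and towards the transmitted types joined to them. The same bound holds for the steps that determine $a(\xi)$. The estimates involved change by $O(\|a\|_\xi/\delta)$, so none of them reaches $\delta$ and no type is revealed by them. This proves the second claim of (a), which is trivial for $\|a\|_\xi>\delta^2$.

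\paragraph{Part (c)}
By \eqref{eq:exact}, $a(\xi)=\Psi(\mathbf m,\mathbf a)$ for a fixed polynomial $\Psi$ with $\Psi(\mathbf 1,\cdot)=F_e$. Here $\mathbf m$ lists martingales after the CN half of iteration $\ell$, and $\mathbf a$ lists levels in iteration $\ell-1$. Let $\mathbf m^0,\mathbf a^0$ be their values after iteration $0$.

At that time no CN socket towards position $u\ge2$ is ready, so $\Psi(\mathbf m^0,\mathbf a^0)=0$. Up to $\tO(N^{-1/2})$, the derivative of $\Psi$ at $(\mathbf m^0,\mathbf a^0)$ is $p$ with respect to each input of $\xi$, and zero with respect to the levels of transmitted types. By the step count, $\mathbf m-\mathbf m^0$ and $\mathbf a-\mathbf a^0$ are $\tO(\|a\|_\xi)$. Taylor's formula now gives the estimate in (c), with
\[
\zeta(\xi)=\nabla_{\mathbf m}\Psi(\mathbf m^0,\mathbf a^0)\cdot(\mathbf m-\mathbf m^0).
\]
We use the filtration given by the ends of the CN halves. The levels in iteration $\ell$ are adapted to it, since the number of steps in the following VN half is already determined.

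For $K$ slow decoders, the sum of the $\zeta$ is a martingale over the steps, with increments $\tO(1/N)$. By Azuma's inequality, with overwhelming probability it is $\tO(\sqrt i/N)$ after $i$ steps that affect it, simultaneously for all $i$. No type is revealed in these decoders, so the step count gives $i=O(KN\|\bar a\|_\xi)$. \hfill$\square$

\section{Two Properties of Density Evolution}\label{app:de}

\subsection{Proof of Lemma~\ref{lem:env}}

Drop the truncation at $1$ in $\Phi$, which can only increase the $q_j$. We first treat exact ratios. Write $s=s(\xi)\le1$, $r=e^{-\theta}<1/2$ and $\lambda=e^{-\theta v^*}$. The argument of $\Phi$ at position $u+i$ in iteration $\ell-n$ is then $sr^i\lambda^n$. From Section~\ref{sec:code},
\[
\lambda=\frac{r}{p(2+\psi r^2)},\qquad 0.5<\psi<0.606 .
\]
All arguments at leftward points are below $1$, so $\Phi$ is at most its argument. The function $r/(2+r^2/2)^4$ increases on $[0,1/2]$, and $p\ge0.4225$. Hence $\lambda^4r^{-3}\le0.77$, and
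\[
\Pi_{2u-3}\le0.77s^2,\qquad \Pi_{2u-2},\Pi_{2u-1}\le\frac{0.77s^2}{4},\qquad \Pi_{2u},\Pi_{2u+1},\Pi_{2u+2}\le\frac{0.77s^2}{16}.
\]
As $\epsilon/(1-\epsilon)\le7/13$, the ratio $q_j/a_j$ is at most $p(1+0.57s^2)$ for $j=2u-2$, and at most $p(1+0.14s^2)$ for the other three $j$.

Put $f=ps\lambda/r=s/(2+\psi r^2)$ and $\tilde f=\psi r^2f$. Then $2f+\tilde f=s$ and $f+2\tilde f=\psi s$. Using $f\le s/2$, $ps\lambda r\le s/8$ and $\lambda r\le0.3$, we get
\[
q_{2u-2}\le f+0.285s^3,\qquad q_{2u-1}\le f+0.07s^3,\qquad q_{2u},q_{2u+1}\le\tilde f+0.025s^3 .
\]
All $q_j$ and $\Pi_j$ are below $0.8$, so $G$ is given by its product formula.

At a rightward point, raise the three arguments one at a time from $(f,f,\tilde f)$ to these bounds. Each partial derivative is at most $1-f$. Since $s^3\le10f^3$ and $f(1-f)\le1/4$,
\[
G\Phi\le s-f^2+0.38(1-f)s^3\le s-0.05f^2 .
\]
At a leftward point, since $1-\psi>0.39$,
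\[
G\Phi\le\psi s-f\tilde f+0.335s^3\le\Phi_\xi(s)-f\tilde f .
\]
For general ratios, consider
\[
s^{-2}\bigl[G\Phi-A(\phi s)-(\Phi_\xi(s)-\phi_\xi s)\bigr],
\]
with $G$ given by its product formula. This is a polynomial in $s$ and the ratios. At the exact ratios we have shown that it is at most $-c$ on $0\le s\le1$. By compactness it is at most $-c/2$ for nearby ratios, where the $q_j$ and $\Pi_j$ also stay below $0.9$. Together with $A(\phi s)\le\phi_\xi s$ this proves the lemma. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:fin}}

Let $a$ and $w$ be the smallest levels of punctured and of transmitted types on an interval around $u$ that shrinks by one position at each end per iteration. By Lemma~\ref{lem:fl}(b), up to a factor $(1-\delta)^2$ and an error $N^{-1/3}$, they grow at least as fast as
\[
a\mapsto1-(1-aw^2)^3,\qquad w\mapsto1-\epsilon+\epsilon a^2w ,
\]
and $w\ge1-\epsilon-N^{-1/3}$ always. Since $3p>1.26$, the value $a$ grows from $\eta^4$ to a small constant $a_0$ in $O(h)$ iterations.

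From $(a_0,1-\epsilon)$ the unperturbed recursion increases to a fixed point. Suppose that this fixed point has $a<1$, and put $\omega=(1-a)^{1/3}\in(0,1)$. The two fixed point equations give
\[
1+\omega+\omega^2=w^{-2}=(1+\tau)^2,\qquad \tau=\frac{\epsilon(1-a^2)}{1-\epsilon}\le\frac7{13}\min(1,2\omega^3).
\]
But then
\[
2\tau+\tau^2\le\frac{33}{13}\cdot\frac7{13}\sqrt2\,\omega^{3/2}<2\omega^{3/2}\le\omega+\omega^2,
\]
which is a contradiction. So the limit is $(1,1)$, where the Jacobian has eigenvalues $0$ and $\epsilon$. The perturbed recursion enters any fixed neighborhood of $(1,1)$ in $O(1)$ iterations. It comes within $O(\delta)$ of that point after $O(\log(1/\delta))=O(h)$ more. Lemma~\ref{lem:fl}(a) completes the proof. \hfill$\square$

\end{document}
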